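# On the Asymptotic Efficiency of the Mini-Batch MCEM Algorithm with a Single Stratified Transition per Visit

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a fixed number of independent draws per individual, the Monte Carlo EM algorithm has a simulation error of the same order as the statistical error. We show that this error can be removed by coupling the random numbers of different individuals. We consider $N$ i.i.d. observations from a curved exponential latent data model, split into a fixed number of blocks, and a start near a non-degenerate maximum. The Markov kernel is reversible, geometrically ergodic and Lipschitz in the parameter, under moment conditions. Each visit to an individual makes one transition, with no step size and no averaging. After $O(\log N)$ passes, the current iterate is within $o_P(N^{-1/2})$ of the maximum likelihood estimator. The sampler need not be continuous in the data, the state or the random numbers. For Metropolis–Hastings kernels satisfying further Lipschitz conditions, $O(N^{1-\delta}\log N)$ transitions in total suffice, for some $\delta>0$. In a Gaussian family, by contrast, any method that treats the sampler as a black box needs a number of draws much larger than $N$.

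## 1 Introduction

In a latent data model, the likelihood of independent observations $y_1,\dots,y_N$ is

$$g(\theta)=\prod_{i=1}^N\int f(y_i,z;\theta)\,\mathrm dz ,$$

and the E-step of the EM algorithm often has to be simulated. The output of the simulation can replace the maximum likelihood estimator $\theta^{\rm ML}$ in statistical inference when the two differ by $o_P(N^{-1/2})$. We call such an output *efficient*, and we ask how much simulation efficiency requires.

The Monte Carlo EM (MCEM) algorithm of (Wei and Tanner, 1990) converges when the number $M_k$ of draws per individual grows with the iteration $k$ (Fort and Moulines, 2003). (Karimi et al., 2018) combined it with the incremental scheme of (Neal and Hinton, 1998), and proved convergence of the resulting mini-batch MCEM algorithm when $\sum_kM_k^{-1/2}<\infty$. With $M_k=1$ one obtains the stochastic EM algorithm (Celeux and Diebolt, 1985), whose iterates have a larger asymptotic variance than $\theta^{\rm ML}$ (Nielsen, 2000). Finitely many imputations cause a similar loss (Rubin, 1987).

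A second approach accumulates draws over the iterations. It includes stochastic approximation EM (Delyon et al., 1999; Kuhn and Lavielle, 2004), its mini-batch version (Kuhn et al., 2020), and the stochastic gradient method of (Frazier et al., 2026), which is efficient when the number of iterations grows suitably with $N$. The recent preprint (arXiv:2612.23338, 2026) studies inference when the computation stops at a given budget. In both approaches, the simulation error is removed by letting the number of draws per individual tend to infinity.

The M-step, however, only uses a sum over individuals. Individuals with similar observations and similar latent states can share out the space of random numbers, so that their errors cancel. This paper shows that the cancellation survives the iterations of the algorithm.

The device comes from numerical integration. Stratification is classical (Haber, 1966; McKay et al., 1979), and (Owen, 1997) showed that scrambled nets have variance $o(1/n)$ for every square integrable function. Giving stratified random numbers to Markov chains ordered by their states is the idea of array-RQMC (L'Ecuyer et al., 2008) and of sequential quasi-Monte Carlo (Gerber and Chopin, 2015). (Jank, 2005) used quasi-Monte Carlo inside the E-step. Cancellation across individuals appears in balanced imputation (Chauvet et al., 2011), simulated moments (Forneron, 2019) and finely stratified experiments (Bai et al., 2023). Here we must treat discontinuous samplers, over an unbounded number of transitions, with a kernel that the particles themselves modify through the M-step.

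The contributions are the following. The first two are local results, proved under assumptions M1–M3 below and for a fixed number of blocks.

- One transition per visit gives an efficient last iterate (Theorem 1). The current latent states also form a single completed data set that is as accurate, to first order, as infinitely many imputations.
- For Lipschitz Metropolis–Hastings kernels (assumption M4), efficiency is reached with $O(N^{1-\delta}\log N)$ transitions in total (Theorem 2).
- A Gaussian example shows why the algorithm has this form (Proposition 1). Black-box sampling needs far more than $N$ draws. With uniformly drawn mini-batches, no coupling of conditionally exact draws removes the mean square simulation error.

To our knowledge, Theorems 1 and 2 are the first efficiency results for an MCMC-based EM algorithm with, respectively, a last iterate computed from one state per individual, and a sublinear number of transitions.

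Section 2 gives the assumptions, the algorithm and Theorem 1. Section 3 treats the sublinear version, Section 4 contains two examples, and Section 5 contains the proofs.

## 2 Efficiency of the stratified mini-batch MCEM algorithm

### 2.1 Model assumptions and notations

Let $\mathsf Y$ and $\mathsf Z$ be Polish spaces, and write $x=(y,z)\in\mathsf X=\mathsf Y\times\mathsf Z$. The observations are i.i.d. with law $Q$, which need not belong to the model. The complete likelihood, with respect to a $\sigma$-finite measure $\mathrm dz$, is

$$f(y,z;\theta)=f_0(y,z)\exp\{\langle S(y,z),\phi(\theta)\rangle-\psi(\theta)\}.$$

The M-step $\hat\theta(s)$ maximises $\langle s,\phi(\theta)\rangle-\psi(\theta)$, and $\pi^y_\theta$ is the posterior law of $z$.

Fix $\theta^*\in\mathbb R^d$ and a closed ball $\mathcal N$ centred at $\theta^*$, interior to the parameter set. We omit the index $\theta$ when $\theta=\theta^*$, and we write $\pi h(x)=\pi^y(h(y,\cdot))$. Set

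$$\Pi(\mathrm dx)=Q(\mathrm dy)\pi^y(\mathrm dz),\qquad s^*=\Pi(S),\qquad R=\phi'(\theta^*)^\top(S-\pi S).$$

We are given measurable weights $1\le V_0(y)\le V(y,z)$ such that $|S|\le V$ and $V_0$ has all its moments under $Q$. Put $\|h\|_a=\sup|h|/V^a$.

**M 1.** *The functions $\phi$ and $\psi$ are $C^3$ on $\mathcal N$. If $\|h\|_a<\infty$ for some $a$, then $\int hf\,\mathrm dz$ can be differentiated three times under the integral on $\mathcal N$. The map $\hat\theta$ is continuous at $s^*$, and $\hat\theta(s^*)=\theta^*$. With*

$$I_c=\nabla^2\{\psi-\langle s^*,\phi\rangle\}(\theta^*),\qquad I_m=\Pi(RR^\top),$$

*the matrix $I_o=I_c-I_m$ is positive definite.*

By the formula of (Louis, 1982), $\theta^*$ is a non-degenerate local maximiser of the expected log-likelihood. We denote by $\theta^{\rm ML}$ the consistent local maximiser of $g$ near $\theta^*$.

**M 2.** *For $\theta\in\mathcal N$, the Markov kernel $P_\theta$ on $\mathsf X$ leaves $y$ fixed and is reversible with respect to $\pi^y_\theta$. For each integer $a\ge1$, there are $C<\infty$ and $\rho\in(0,1)$ such that, for all $\theta,\theta'\in\mathcal N$, $l\geq0$ and $h$:*

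*a.* $P_\theta V^a\le\rho V^a+CV_0^a$;

*b.* $\|P^lh-\pi h\|_a\le C\rho^l\|h\|_a$;

*c.* $\|P_\theta h-P_{\theta'}h\|_{a+1}\le C|\theta-\theta'|\,\|h\|_a$.

Exact simulation is the case $P_\theta(x,\cdot)=\pi^y_\theta$. We call the random numbers used by one transition its *seed*.

**M 3.** *There is a jointly measurable map $F$ such that $F_\theta(x,U)$ has law $P_\theta(x,\cdot)$ when the seed $U$ is uniform on a cube $\mathsf U$ of finite or countable dimension. For each $x$, $F_\theta(x,U)\to F_{\theta^*}(x,U)$ in probability as $\theta\to\theta^*$.*

### 2.2 The algorithm and its efficiency

Choose nested finite partitions $\mathcal A_m$ of $\mathsf X$ into *cells*, and nested finite partitions $\mathcal C_m$ of $\mathsf U$ into *strata* of equal volume. Each sequence must generate the Borel $\sigma$-algebra. Let $m=m_N\to\infty$ with

$$|\mathcal A_m|\,|\mathcal C_m|\le N^{1/5},\tag{1}$$

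and put $b=|\mathcal C_m|\geq 2$.

Fix $B\ge1$, take $N$ to be a multiple of $B$, and split the indices into $B$ blocks of equal size. Iteration $k$ visits block $j_k$. Each successive sweep of $B$ iterations visits every block once, in an order that is deterministic or drawn independently of everything else.

> **Algorithm 1** Stratified mini-batch MCEM
>
> **Initialisation:** given $\theta^0$ and a burn-in length $k_0$, set $X_i^0=(y_i,z^0(y_i))$, where $V(y,z^0(y))\le CV_0(y)$.
>
> **Iteration $k$:**
>
> 1. For each cell, split the individuals of block $j_k$ whose state lies in that cell into groups of size $b$, with fewer than $b$ left over.
> 2. Independently for each group, assign the $b$ strata to its members by a uniform random permutation, and draw each seed $U_i$ uniformly in its stratum. Give independent uniform seeds to the individuals left over.
> 3. Set $X_i^k=F_{\theta^{k-1}}(X_i^{k-1},U_i)$ in block $j_k$, and $X_i^k=X_i^{k-1}$ elsewhere.
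> 4. Let $s^k$ be the mean of $S(X_i^k)$ over all individuals. Set $\theta^k=\theta^0$ if $k\le k_0$, and $\theta^k=\hat\theta(s^k)$ otherwise.

Given the past, each seed is exactly uniform. Every individual therefore makes an ordinary transition of $P_{\theta^{k-1}}$, and only the joint law of the transitions has changed.

**Theorem 1.** *Assume* **M1–M3**. *There are $r_0,c_0>0$ with the following property. Suppose that $\mathbb P(|\theta^0-\theta^*|\le r_0)\to1$, where $\theta^0$ may depend on the data, and that $k_0=\lceil c\log N\rceil$ with $c\ge c_0$. Then, for every deterministic sequence $5k_0\le k_N\le N$:*

*(i)* $\sqrt N\,(\theta^{k_N}-\theta^{\rm ML})\to0$ *in probability.*

*(ii) For every measurable $h$ with $\|h\|_1<\infty$,*

$$\frac1{\sqrt N}\sum_{i=1}^N\big\{h(X_i^{k_N})-\pi^{y_i}_{\theta^{\rm ML}}(h)\big\}\to0\quad\text{in probability.}$$

*Proof.* See Section 5.1. □

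In a correctly specified model, (i) gives $\sqrt N(\theta^{k_N}-\theta^*)\Rightarrow\mathrm N(0,I_o^{-1})$. In (ii), the algorithm does not need to know $h$.

## 3 Efficiency with fewer transitions than individuals

Call a function $G$ on a subset of a Euclidean space *tame* if, for some $C$,

$$|G(\xi)-G(\xi')|\le C|\xi-\xi'|(1+|\xi|+|\xi'|)^C .$$

**M 4.** *The set $\mathsf Y$ is closed in $\mathbb R^{d_1}$, $\mathsf Z=\mathbb R^{d_2}$, and $V$ is a multiple of a positive power of $1+|x|$. The seed is $u=(u_0,\dots,u_q)$, and $w\in\mathbb R^q$ is the vector of standard Gaussian quantiles of $u_1,\dots,u_q$. The update is*

$$F_\theta(x,u)=\begin{cases}T_\theta(x,w)&\text{if }u_0\le A_\theta(x,w),\\ x&\text{otherwise.}\end{cases}$$

*The statistic $S$, the proposal $T$ and the acceptance probability $A$ are tame in all their arguments. Moreover, $T$ is Lipschitz in $x$, uniformly in $(\theta,w)$.*

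In this section the strata are the grid cubes of side $1/m$. The cells are the grid cubes of side $1/m$ in $[-m,m)^{d_1+d_2}$, together with the complement of that box. We partition $\mathsf Y$ in the same way. We take for $m$ the largest power of two satisfying (1).

Let $n$ be a multiple of $B$ that divides $N$. In each block, list the observations cell by cell, cut the list into consecutive groups of size $N/n$, and retain one uniformly chosen member of each group, independently. Algorithm 1 is then run on the $n$ retained individuals. When $n=o(N)$, divisibility costs nothing, because discarding fewer than $n$ observations changes $\theta^{\rm ML}$ by $o_P(N^{-1/2})$.

**Theorem 2.** *Assume* **M1–M4**, *and take $\theta^0$, $k_0$ and $k_N$ as in Theorem 1. There is $\delta>0$ such that, whenever $N^{1-\delta}\le n\le N$,*

$$\sqrt N\,(\theta^{k_N}-\theta^{\rm ML})\to0\quad\text{in probability},$$

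*where $\theta^{\rm ML}$ is computed from all $N$ observations. In particular, $O(N^{1-\delta}\log N)$ transitions suffice.*

*Proof.* See Section 5.2. □

The selection reads all the data, but it calls neither the sampler nor the likelihood. The exponent $\delta$ given by the proof depends on the kernel and deteriorates with the dimension.

## 4 Examples

### 4.1 A linear mixed effects model

Let $z\sim\mathrm N(\theta,1)$ and $y\mid z\sim\mathrm N(z+\tau,1)$, where the offset $\tau$ is part of the model. Let $Q=\mathrm N(0,2)$. Then

$$S=z,\qquad\hat\theta(s)=s,\qquad\theta^{\rm ML}=\bar y-\tau,\qquad\pi^y_\theta=\mathrm N\big((\theta+y-\tau)/2,\,1/2\big).$$

Exact simulation satisfies M1–M4 with constants that are uniform over $|\tau|\le1$. The bounds proving Theorem 2 are therefore uniform over this family.

**Proposition 1.** *(i) Consider any procedure that sees the data and at most $n$ posterior draws at adaptively chosen pairs $(y,\theta)$. Suppose that each draw uses fresh, hidden random numbers, and that the procedure has no other access to $\tau$. For one of the values $\tau=\pm1/(2\sqrt n)$, its output $\tilde\theta$ satisfies*

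$$\mathbb P\big(|\tilde\theta-\theta^{\rm ML}|\ge1/(2\sqrt n)\big)\ge0.3 .$$

*(ii) Let $\tau=0$ and $N\geq2$. Run the mini-batch MCEM algorithm with one draw per visit, initialised by posterior draws at $\theta^0$. At each iteration, choose the mini-batch uniformly among the subsets of size $p$, independently of the past. Couple the draws in any way such that each has law $\pi^{y_i}_{\theta^{k-1}}$ given the data, the past and the mini-batch. Then*

$$\liminf_{k\to\infty}\mathbb E\big[(\theta^k-\theta^{\rm ML})^2\big]\ge\frac{1-p/N}{2(N+1)} .$$

*Proof.* See Section 5.3. □

Part (i) covers MCEM, stochastic approximation EM and their averaged versions, run with independent draws. To be efficient uniformly in $\tau$, all of them need $n/N\to\infty$.

Part (ii) explains why Algorithm 1 refreshes whole blocks instead of the uniform subsets of (Karimi et al., 2018). Errors that cancel when they enter $s^k$ stop cancelling when a random part of them is removed.

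### 4.2 A logistic mixed effects model

Consider the logistic model of (Karimi et al., 2018). The regression coefficients $z\sim\mathrm N(\beta,\Omega)$ are latent, with $\Omega$ diagonal and positive definite. The observation $y$ consists of a fixed number of binary responses and of bounded covariates. Assume that $I_o$ is positive definite.

Let $L(y\mid z)\le1$ be the conditional likelihood. We use the independence sampler that proposes $z'=\beta+\Omega^{1/2}w$ and accepts with probability $1\wedge L(y\mid z')/L(y\mid z)$. Take $V=C(1+|x|)^2$ and $V_0=1$.

The acceptance probability is at least $L(y\mid z')$. Hence $P_\theta(x,\cdot)\ge\epsilon\,\pi_\theta^y$ and $P_\theta V^a\le(1-\epsilon)V^a+C$, for some $\epsilon>0$ independent of $y$ and $\theta\in\mathcal N$. This is M2a. By Harris' theorem, these two bounds imply M2b, with constants depending only on those in the bounds (Hairer and Mattingly, 2011).

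The parameter enters $P_\theta$ only through a Gaussian density, which gives M2c. Since $\log L$ is tame and $t\mapsto1\wedge e^t$ is Lipschitz, M3 and M4 hold. Both theorems therefore apply to this model, whose E-step has no closed form.

## 5 Proofs

### 5.1 Proof of Theorem 1

We work with $n$ retained individuals, $N^{4/5}\le n\le N$, so that the same estimates give Theorem 2. Theorem 1 is the case $n=N$.

We condition on the order of the visits. By a linear change of parameter we may assume that $I_c=\mathrm{Id}$. The implicit function theorem then shows that $\hat\theta$ is $C^2$ near $s^*$, with derivative $\Lambda=\phi'(\theta^*)^\top$ at $s^*$. We fix a value of $\rho$ that is valid in M2 for $a\le3$. Constants $C$ do not depend on $N$, $n$, the time indices or $l$.

Write

$$h_l=P^lh-\pi h,\qquad G_l=\Pi\{(S_l-S_{l+1})R^\top\},$$

and note that $\Lambda S_0=R$. Let $l(t,k)$ be the number of visits to block $j_t$ during $(t,k]$. It is at least $(k-t)/B-2$.

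#### 5.1.1 Two lemmas

The first lemma is a form of the classical variance bound for Latin hypercube sampling.

**Lemma 1.** *Fix the states $x_i$ of a block, and draw the seeds as in Algorithm 1. Let $H(x,u)$ be constant on each product of a cell and a stratum. For every $G$ that is square integrable in $u$,*

$$\operatorname{Var}\sum_iG(x_i,U_i)\le2\sum_{i\text{ grouped}}\int|G-H|^2(x_i,u)\,\mathrm du+\sum_{i\text{ left over}}\int|G|^2(x_i,u)\,\mathrm du .$$

*Proof.* It suffices to treat one group and a real-valued $G$. The sum of the $H(x_i,U_i)$ over the group is deterministic, so we may replace $G$ by $G-H$.

Let $g_i$ be the centred version of $(G-H)(x_i,\cdot)$, and let $\bar g_i(c)$ be its mean on stratum $c$. For $i\ne i'$, the covariance of $g_i(U_i)$ and $g_{i'}(U_{i'})$ equals $-\sum_c\bar g_i(c)\bar g_{i'}(c)/\{b(b-1)\}$. The sum of these covariances is at most

$$\frac{\sum_{i,c}\bar g_i(c)^2}{b(b-1)}\le\frac1{b-1}\sum_i\int g_i^2 .$$

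Adding the variances gives the result. □

The second lemma controls the feedback through the M-step. Its Lyapunov function is the quadratic part of the free energy of (Neal and Hinton, 1998).

**Lemma 2.** *There are $\varrho\in[\rho^{1/(2B)},1)$ and deterministic matrices $\Psi_{k,t}$, with $\|\Psi_{k,t}\|\le C\varrho^{k-t}$, such that the solution of*

$$\Delta_k=\frac1B\sum_{t=1}^k\Lambda G_{l(t,k)}\Delta_{t-1}+e_k,\qquad k\ge0,\tag{2}$$

*is $\Delta_k=\sum_{t=0}^k\Psi_{k,t}e_t$.*

*Proof.* The operator $P$ is self-adjoint on $\mathsf H=\{v\in L^2(\Pi):\pi v=0\}$. For bounded $v\in\mathsf H$, M2b gives $\Pi(vP^{2l}v)\le C_v\rho^{2l}$, so the spectral measure of $v$ is carried by $[-\rho,\rho]$. By density, $\|P\|_{\mathsf H}\le\rho$.

On $\mathsf H^B$, put

$$\|v\|^2=B^{-1}\sum_j\Pi\{(v^j)^2\},\qquad\sigma v=B^{-1}\sum_j\Pi(Rv^j).$$

Every component of $\sigma^*\Delta$ equals $\langle R,\Delta\rangle$, and $\sigma\sigma^*=I_m$. Thus $\lambda=\|\sigma\|^2<1$.

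Start from $v_0=0$. At iteration $k$, replace the component $j=j_k$ by $Pv^j+(\mathrm{Id}-P)\langle R,\Delta_{k-1}\rangle$. Then (2) reads $\Delta_k=\sigma v_k+e_k$. By superposition, it suffices to prove geometric decay from an arbitrary state when $e=0$.

Define

$$\mathcal E(v,\Delta)=\|v-\sigma^*\Delta\|^2+\langle\Delta,(\mathrm{Id}-I_m)\Delta\rangle=\|v\|^2-|\sigma v|^2+|\Delta-\sigma v|^2 .$$

Its minimum in $\Delta$, denoted $\mathcal E(v)$, lies between $(1-\lambda)\|v\|^2$ and $\|v\|^2$.

Let $w_k$ be component $j_k$ of $v_{k-1}-\sigma^*\sigma v_{k-1}$. With $\Delta=\sigma v_{k-1}$ held fixed, iteration $k$ replaces $w_k$ by $Pw_k$. Hence

$$\mathcal E(v_k)\le\mathcal E(v_k,\sigma v_{k-1})\le\mathcal E(v_{k-1})-(1-\rho^2)\Pi(w_k^2)/B ,$$

and $\|v_k-v_{k-1}\|\le2\Pi(w_k^2)^{1/2}$.

Consider a sweep that starts at $v$. Every block is visited, so each component of $v-\sigma^*\sigma v$ is within $C\sum_k\Pi(w_k^2)^{1/2}$ of one of the $w_k$, the sum being over the sweep. Therefore

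$$(1-\lambda)^2\mathcal E(v)\le\|v-\sigma^*\sigma v\|^2\le C\sum_k\Pi(w_k^2).$$

So $\mathcal E$ never increases, and it contracts by a fixed factor in each sweep. □

#### 5.1.2 Expansion of the iterates

Define

$$\gamma_l=\inf_H\int\Pi(\mathrm dx)\sup_{|\theta-\theta^*|\le N^{-1/4}}\int\big|P^lS(F_\theta(x,u))-H(x,u)\big|^2\mathrm du .$$

The infimum is over the functions $H$ of Lemma 1 with $|H|\le n^{1/24}$. The inner supremum is universally measurable, which suffices below. Put

$$\varepsilon=\sum_{l\ge0}\min\big\{\rho^l,(\gamma_l+n^{-1/12})^{1/2}\big\},\qquad\chi=\frac1n\sum_{i\text{ retained}}\pi^{y_i}(S)-s^*,\qquad\bar\Delta=I_o^{-1}\Lambda\chi .$$

**Lemma 3.** *For $r_0$ small and $c_0$ large, uniformly over $5k_0\le k\le N$,*

$$\theta^k-\theta^*=\bar\Delta+O_P(\varepsilon n^{-1/2}+n^{-2/3}),$$

$$s^k-s^*=\chi+\Pi(SR^\top)\bar\Delta+O_P(\varepsilon n^{-1/2}+n^{-2/3}).$$

*Proof.* Choose $c_0$ so that $k\varrho^{k/2}\le1/N$ for all $k\ge k_0$ and large $N$.

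We modify the algorithm in two ways. We replace $\theta^0$ by $\theta^*$ if $|\theta^0-\theta^*|>r_0$. For $k>k_0$, we set $\theta^k=\theta^*$ whenever $s^k$ leaves a fixed small ball around $s^*$. All the parameters then belong to $\mathcal N$. Step 4 shows that, with probability tending to one, the second modification is never used. Put $\Delta_k=\theta^k-\theta^*$.

**Step 1: an exact decomposition.** Let $\mu_k^j$ be the empirical measure of the states of block $j$. Let $\hat\pi_\theta^j$ be the mean over this block of $\delta_{y_i}\otimes\pi_\theta^{y_i}$, and let $\nu_k^j=\mu_k^j-\hat\pi^j$.

A uniformly chosen retained observation has law $Q$. For any function $G$ of $y$, its mean over the retained individuals of a block has variance at most $CQ(G^2)/n$. By M2a, for every $a$,

$$P_\theta V^a\le CV^a,\qquad\pi_\theta^y(V^a)\le CV_0^a,\qquad\sup_k\mathbb E\,\mu_k^j(V^a)\le C .\tag{3}$$

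Differentiating the posterior and using (3), we get, for $\Delta=\theta-\theta^*$,

$$\begin{aligned}|\pi_\theta^y h-\pi^yh|&\le C|\Delta|\,\|h\|_aV_0^{a+1},\\ |\pi^y_\theta h-\pi^yh-\pi^y(hR^\top)\Delta|&\le C|\Delta|^2\|h\|_aV_0^{a+2}.\end{aligned}\tag{4}$$

The noise of iteration $t$ is $\xi_t=\mu_t^{j_t}-\mu_{t-1}^{j_t}P_{\theta^{t-1}}$, which is centred given the past. For $j=j_t$,

$$\nu_t^j=\nu_{t-1}^jP+\mu_{t-1}^j(P_{\theta^{t-1}}-P)+\xi_t .$$

Each of these terms vanishes on functions of $y$. If block $j$ has been visited $L$ times by time $k$, iterating gives

$$\nu_k^j(h)=\nu_0^j(h_L)+\sum_{t\le k:\,j_t=j}\big\{\xi_t+\mu_{t-1}^j(P_{\theta^{t-1}}-P)\big\}(h_{l(t,k)}).\tag{5}$$

**Step 2: a good event.** Given the past, $\xi_t(h)$ is a normalised sum of independent centred contributions, each from at most $b\le n^{1/4}$ individuals. The Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities, with (3), give for every even $a$

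$$\{\mathbb E|\xi_t(h)|^a\}^{1/a}\le C_a(b/n)^{1/2}\|h\|_3\le C_an^{-3/8}\|h\|_3 .$$

Take a $1/N$-net of $\mathcal N$. Let $\mathcal F$ consist of $V$, $V^2$, $V^3$, the functions $S_l$, and the functions $\{(P_\vartheta-P)S_l\}_{l'}$, for $\vartheta$ in the net and $l,l'\le N$. This family is deterministic and its size is polynomial in $N$.

By Markov's inequality with $a$ large, and by Chebyshev's inequality, there is an event $\Omega_N$ with $\mathbb P(\Omega_N^c)\le Cn^{-1/3}$ on which the following bounds hold, for all $t\le N$, $h\in\mathcal F$, $j$ and $l$:

$$|\xi_t(h)|\le n^{-1/3}\|h\|_3,\qquad|\chi|\le n^{-1/3},\qquad\mu_0^j(V_0^3)\le C,$$

$$\big|\hat\pi^j\{(S_l-S_{l+1})R^\top\}-G_l\big|\le n^{-1/3}\rho^{l/2}.\tag{6}$$

The failure probabilities in (6) are at most $Cn^{-1/3}\rho^l$, so they can be summed over $l$. On $\Omega_N$, M2a and the bound on $\xi_t(V^3)$ also give $\mu_t^j(V^3)\le C$ for all $t\le N$. Steps 3 and 4 take place on $\Omega_N$.

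**Step 3: linearisation.** Put

$$D_k=\varrho^k+\sum_{t=1}^k\varrho^{k-t}|\Delta_{t-1}| .$$

If $h=S$, or $h=(P_\vartheta-P)S_l$ with $\vartheta$ in the net, then (5), M2b and M2c give

$$|\nu_k^j(h)|\le C\|h\|_2\,(n^{-1/3}+D_k).\tag{7}$$

Approximating $\theta$ by a point of the net, we deduce that, simultaneously for all $\theta\in\mathcal N$ and $l\le N$,

$$\big|\nu_{t-1}^j\{(P_\theta-P)S_l\}\big|\le C\rho^l\big\{|\theta-\theta^*|(n^{-1/3}+D_t)+N^{-1}\big\}.\tag{8}$$

Invariance of the posterior gives the identity

$$\hat\pi^j(P_\theta-P)=(\hat\pi_\theta^j-\hat\pi^j)(\mathrm{Id}-P)-(\hat\pi_\theta^j-\hat\pi^j)(P_\theta-P).$$

By (4), (6) and M2c, with $\Delta=\theta-\theta^*$,

$$\big|\hat\pi^j(P_\theta-P)S_l-G_l\Delta\big|\le C\rho^{l/2}|\Delta|\,(n^{-1/3}+|\Delta|).\tag{9}$$

Insert (8) and (9) in (5), and average over the blocks. This yields

$$s^k-s^*=\chi+\frac1B\sum_{t=1}^kG_{l(t,k)}\Delta_{t-1}+\eta_k+r_k,\tag{10}$$

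where

$$\eta_k=\frac1B\sum_{t=1}^k\xi_t(S_{l(t,k)}),\qquad|\eta_k|\le Cn^{-1/3},$$

$$|r_k|\le C(\varrho^k+N^{-1})+C\sum_{t=1}^k\varrho^{k-t}|\Delta_{t-1}|(n^{-1/3}+D_t).$$

**Step 4: stability.** Let

$$\omega_k=r_0\varrho^{(k-k_0)_+/2}+n^{-1/3},$$

so that $\sum_{t\le k}\varrho^{k-t}\omega_t\le C\omega_k$. We prove by induction that $|\Delta_k|\le\Gamma\omega_k$ for $k\le N$, with a constant $\Gamma\ge1$ chosen below. In this step $C$ does not depend on $\Gamma$ or $r_0$.

Define $e_k$ by (2). For $k\le k_0$ we have $\Delta_k=\Delta_0$, so the claim holds and $|e_k|\le C\omega_k$.

Let $k>k_0$, and assume the claim at earlier times. Then $D_t\le\varrho^t+C\Gamma\omega_t$ for $t\le k$. By (7), $|s^k-s^*|\le C\Gamma\omega_k$. If $\Gamma r_0$ is small and $N$ is large, the M-step is therefore not modified, and

$$\Delta_k=\Lambda(s^k-s^*)+O(\Gamma^2\omega_k^2).$$

Together with (10), this gives

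$$|r_k|+|e_k-\Lambda\chi-\Lambda\eta_k|\le CN^{-1}+C\Gamma^2\sum_{t\le k}\varrho^{k-t}\omega_t^2 .\tag{11}$$

Hence $|e_t|\le C\{1+\Gamma^2(r_0+n^{-1/3})\}\omega_t$ for all $t\le k$. By Lemma 2,

$$|\Delta_k|\le C_1\{1+\Gamma^2(r_0+n^{-1/3})\}\,\omega_k$$

for a constant $C_1\geq1$. The induction closes if we take $\Gamma=2C_1$, then $r_0$ small, and then $N$ large.

From now on $\Gamma$ is absorbed in $C$. For $k\ge2k_0$, we have $|\Delta_k|\le Cn^{-1/3}$, and the right side of (11) is at most $Cn^{-2/3}$.

**Step 5: the noise.** Step 4 and the bound on $\mathbb P(\Omega_N^c)$ give $(\mathbb E|\Delta_t|^2)^{1/2}\le C\omega_t+Cn^{-1/6}$. Take expectations in (5), where the terms $\xi_t$ vanish, and use (3) and $\mathbb E\hat\pi^j=\Pi$. For every deterministic $h$ and $2k_0\le t\le N$,

$$|\mathbb E\,\mu_t^j(h)-\Pi(h)|\le Cn^{-1/6}\|h\|_2 .\tag{12}$$

Let $2k_0<t\le N$. Lemma 1 with $G=S_l\circ F_{\theta^{t-1}}$ and $H=0$ gives $n\,\mathbb E|\xi_t(S_l)|^2\le C\rho^{2l}$. This bound is also valid for $t\le2k_0$.

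For a second bound, note that $\xi_t(S_l)=\xi_t(P^lS)$. Take $H$ as in the definition of $\gamma_l$, and set

$$W_\theta(x)=\int|P^lS(F_\theta(x,u))-H(x,u)|^2\,\mathrm du\le Cn^{1/12}V^2(x).$$

At most $n^{1/4}$ individuals are left over. By Lemma 1, (3) and the Cauchy–Schwarz inequality,

$$n\,\mathbb E|\xi_t(S_l)|^2\le C\,\mathbb E\,\mu_{t-1}^{j_t}(W_{\theta^{t-1}})+Cn^{-3/8}.$$

The event $\Omega_N^c$ contributes at most $Cn^{1/12}n^{-1/6}$ to the expectation on the right. On $\Omega_N$ we have $|\Delta_{t-1}|\le Cn^{-1/3}\le N^{-1/4}$. There, $W_{\theta^{t-1}}$ is bounded by the supremum appearing in $\gamma_l$, which is a deterministic function. Applying (12) to that function, and optimising over $H$, we obtain

$$n\,\mathbb E|\xi_t(S_l)|^2\le C\min\{\rho^{2l},\gamma_l+n^{-1/12}\}.$$

Consequently, for $3k_0\le k\le N$,

$$(\mathbb E|\eta_k|^2)^{1/2}\le C(\varepsilon n^{-1/2}+N^{-1}).\tag{13}$$

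**Step 6: conclusion.** Telescoping within each block gives

$$B^{-1}\sum_{t\le k}G_{l(t,k)}=\Pi(SR^\top)+O(\varrho^k).$$

Moreover, $\Lambda\Pi(SR^\top)=I_m$ and $(\mathrm{Id}-I_m)\bar\Delta=\Lambda\chi$. So $\Delta_k-\bar\Delta$ solves (2) with forcing $e_k-\Lambda\chi+O(\varrho^k|\chi|)$.

On $\Omega_N$ this forcing is bounded, and for $k\ge3k_0$ it equals $\Lambda\eta_k+O(n^{-2/3})$. By Lemma 2, on $\Omega_N$ and for $k\ge4k_0$,

$$\Delta_k-\bar\Delta=\sum_{t=3k_0}^k\Psi_{k,t}\Lambda\eta_t+O(n^{-2/3}).$$

The matrices $\Psi_{k,t}$ are deterministic, so (13) bounds the sum in $L^2$. This proves the first expansion. Substituting the last display in (10), for $k\ge5k_0$, proves the second. □

#### 5.1.3 Proof of (i)

Take $n=N$. We show that $\gamma_l\to0$ for each $l$. Dominated convergence then gives $\varepsilon\to0$.

Put $h=P^lS$. The functions that are constant on products of cells and strata, at some level of the partitions, are dense in $L^2(\Pi\otimes\mathrm du)$. Each of them is admissible in the definition of $\gamma_l$ once $N$ is large. It therefore suffices to prove that, for each $x$,

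$$\int|h(F_\theta(x,u))-h(F_{\theta^*}(x,u))|^2\,\mathrm du\to0\quad\text{as }\theta\to\theta^*,\tag{14}$$

since this integral is dominated by $CV^2(x)$.

Fix $x$ and $\epsilon>0$. Choose a bounded continuous $\tilde h$ with $P|h-\tilde h|^2(x)\le\epsilon$. By M2c, $P_\theta|h-\tilde h|^2(x)\le2\epsilon$ for $\theta$ near $\theta^*$. By M3, (14) holds for $\tilde h$. Letting $\epsilon\to0$ proves (14).

The score of one observation at $\theta^*$ is $\Lambda(\pi^yS-s^*)$. The expected Hessian of its log-likelihood is $-I_o$, and the third derivatives are bounded by $CV_0^3$ on $\mathcal N$. The usual Taylor expansion gives

$$\theta^{\rm ML}-\theta^*=I_o^{-1}\Lambda\chi_N+o_P(N^{-1/2}),\qquad\chi_N=\frac1N\sum_{i=1}^N\pi^{y_i}(S)-s^*.\tag{15}$$

Here $\chi=\chi_N$, so (i) follows from Lemma 3. □

#### 5.1.4 Proof of (ii)

We may assume that $\|h\|_1\le1$. Append $h$ to $S$, with a zero coefficient in $\phi$. This leaves the algorithm unchanged, and the new statistic is bounded by $2V$, so $r_0$ and $c_0$ can be chosen independently of $h$. By (4), (15) and the law of large numbers,

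$$\frac1N\sum_i\pi^{y_i}_{\theta^{\rm ML}}(S)=s^*+\chi+\Pi(SR^\top)\bar\Delta+o_P(N^{-1/2}).$$

Comparing with the second expansion of Lemma 3 proves (ii). □

### 5.2 Proof of Theorem 2

We bound $\varepsilon$ and $\chi-\chi_N$ by powers of $N$. Note that $N^{c'}\le m\le N^{1/5}$ for some $c'>0$.

**Regularity of $P^lS$.** For an exponent $c_1$, let $[h]$ be the smallest constant such that

$$|h(x)-h(x')|\le[h]\,|x-x'|(1+|x|+|x'|)^{c_1}.$$

Omitting the argument $w$, the difference $Ph(x)-Ph(x')$ is the Gaussian expectation of

$$\{1-A(x)\}\{h(x)-h(x')\}+A(x)\{h(Tx)-h(Tx')\}+\{A(x)-A(x')\}\{h(Tx')-h(x')\}.$$

The map $T$ is Lipschitz in $x$, and $|Tx|\le C(1+|x|)(1+|w|)^C$. So for $c_1$ large enough, $[S]<\infty$ and $[Ph]\le C[h]+C\|h\|_1$. Since $\|P^lS\|_1\le C$, it follows that

$$[P^lS]\le C^{l+1}.\tag{16}$$

**The approximation error.** Call $(x,u)$ *good* if

$$|x|\le m^\kappa,\qquad u_1,\dots,u_q\in[m^{-1/2},1-m^{-1/2}],\qquad|u_0-A(x,w)|>m^{-1/4}.$$

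At a good point, $|w|\le C\sqrt{\log m}$. Choose $\kappa\in(0,1)$ so small that the polynomial factors in M4 and (16), and the weight $V\circ F$, are $O(m^{1/8})$ near good points. This choice does not depend on $l$. The bad set has $\Pi\otimes\mathrm du$-measure $O(m^{-1/4})$.

Move a good point within its cell and stratum, and move $\theta$ by at most $N^{-1/4}\le1/m$. Then $w$ moves by $O(m^{-1/2})$, and $T$ and $A$ move by $O(m^{-3/8})$. For large $m$ the acceptance decision is unchanged. By (16), $P^lS\circ F$ changes by at most $C^{l+1}m^{-1/4}$.

On each product of a cell and a stratum that contains a good point, let $H$ be the value of $P^lS\circ F$ at one such point. Elsewhere let $H=0$. Then $|H|\le Cm^{1/8}\le n^{1/24}$ for large $N$.

Both $H$ and $P^lS\circ F_\theta$ are bounded by a fixed polynomial in $|x|$ and $|w|$. By the Cauchy–Schwarz inequality, the bad set contributes $O(m^{-1/8})$ to $\gamma_l$. Hence $\gamma_l\le C^{l+1}m^{-1/8}$.

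Now apply $\min(a,a')\le a^{1-t}a'^{\,t}$, with $t>0$ small, to each term of $\varepsilon$. We obtain $\varepsilon\le CN^{-\delta_1}$, for some $\delta_1>0$ that does not depend on $n\in[N^{4/5},N]$.

**The selection error.** Let $G(y)=\pi^y(S)$. By M2b, $|G(y)-P^lS(y,0)|\le C\rho^lV(y,0)$. Use (16) with $l$ a small multiple of $\log m$, and the moments of $Q$ for the unbounded cell. This shows that $Q|G-\tilde G|^2\le Cm^{-c_2}$, for some $c_2>0$ and some $\tilde G$ that is constant on the cells of $\mathsf Y$.

Given the data, the selections in different groups are independent and unbiased. In a group contained in one cell, the variance is at most the group mean of $|G-\tilde G|^2$. At most $Bn^{1/4}$ groups meet several cells, and in those we use the group mean of $|G|^2$. By the Cauchy–Schwarz inequality,

$$\mathbb E|\chi-\chi_N|^2\le Cn^{-1}(m^{-c_2}+n^{-3/8})\le Cn^{-1}N^{-2\delta_2}$$

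for some $\delta_2>0$.

**Conclusion.** Set $\delta=\min(\delta_1,\delta_2,1/5)$. For $n\ge N^{1-\delta}$, Lemma 3 and (15) give

$$\theta^{k_N}-\theta^{\rm ML}=O_P(N^{-\delta}n^{-1/2}+n^{-2/3})+o_P(N^{-1/2})=o_P(N^{-1/2}).$$

With $k_N=5k_0$, the algorithm makes $5k_0n/B$ transitions. □

### 5.3 Proof of Proposition 1

#### 5.3.1 Proof of (i)

Let $h=1/(2\sqrt n)$. The data have the same law under $\tau=h$ and $\tau=-h$. Whatever the pair $(y,\theta)$, the two laws of a draw have Kullback–Leibler divergence $h^2$. The two laws of the whole experiment therefore have divergence at most $1/4$. By Pinsker's inequality, their total variation distance is at most $8^{-1/2}$.

The events $|\tilde\theta-(\bar y\mp h)|<h$ are disjoint. So the two probabilities of failure add up to at least $1-8^{-1/2}>0.6$. □

#### 5.3.2 Proof of (ii)

Put $\alpha=p/N$, $\Delta_k=\theta^k-\bar y$ and $\zeta_i^k=z_i^k-(y_i+\bar y)/2$. For $k\ge1$, $\Delta_k$ is the mean of the $\zeta_i^k$.

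A new value of $\zeta_i$ has conditional law $\mathrm N(\Delta_{k-1}/2,1/2)$, and later mini-batches are independent of it. Hence $\mathbb E(\zeta_i^k)^2\ge1/2$. With $v_k=\mathbb E\Delta_k^2$, the empirical variance $\sigma_k^2$ of the $\zeta_i^k$ satisfies $\mathbb E\sigma_k^2\ge1/2-v_k$.

For $k\ge2$, the mean of $\Delta_k$ given the past and the mini-batch $I_k$ is

$$\Delta_{k-1}+\frac1N\sum_{i\in I_k}\big(\Delta_{k-1}/2-\zeta_i^{k-1}\big).$$

Over the choice of $I_k$, this quantity has mean $(1-\alpha/2)\Delta_{k-1}$ and variance at least $\alpha(1-\alpha)\sigma_{k-1}^2/N$. By Jensen's inequality, and since $(1-\alpha/2)^2\ge1-\alpha$,

$$v_k\ge(1-\alpha)(1-\alpha/N)\,v_{k-1}+\frac{\alpha(1-\alpha)}{2N}.$$

The fixed point of this recursion is $(1-\alpha)/\{2(N+1-\alpha)\}$, which gives the bound. □

## 6 Conclusion

Under the assumptions above, the mini-batch MCEM algorithm does not need a growing Monte Carlo sample to be efficient. One stratified transition per visit is enough. For Lipschitz Metropolis–Hastings kernels, the total number of transitions can be smaller than the number of individuals by a power of $N$.

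The results are local and asymptotic, and they concern a fixed number of blocks. We have not run numerical experiments, and with grid partitions the gain may require very large samples when the states or seeds have high dimension. The optimal exponent in Theorem 2, and the case of a growing number of blocks, remain open.

## References

arXiv:2612.23338 (2026). Inference at a computational budget for integrated likelihood models. Preprint.

Bai, Y., Liu, J., Shaikh, A. M., and Tabord-Meehan, M. (2023). On the efficiency of finely stratified experiments. arXiv:2307.15181.

Celeux, G. and Diebolt, J. (1985). The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Computational Statistics Quarterly*, 2:73–82.

Chauvet, G., Deville, J.-C., and Haziza, D. (2011). On balanced random imputation in surveys. *Biometrika*, 98:459–471.

Delyon, B., Lavielle, M., and Moulines, E. (1999). Convergence of a stochastic approximation version of the EM algorithm. *Annals of Statistics*, 27:94–128.

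Forneron, J.-J. (2019). A scrambled method of moments. arXiv:1911.09128.

Fort, G. and Moulines, E. (2003). Convergence of the Monte Carlo expectation maximization for curved exponential families. *Annals of Statistics*, 31:1220–1259.

Frazier, D. T., Loaiza-Maya, R., and Nibbering, D. (2026). Scalable likelihood-based inference for limited dependent variable models. arXiv:2608.13851.

Gerber, M. and Chopin, N. (2015). Sequential quasi Monte Carlo. *Journal of the Royal Statistical Society, Series B*, 77:509–579.

Haber, S. (1966). A modified Monte-Carlo quadrature. *Mathematics of Computation*, 20:361–368.

Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, pages 109–117. Birkhäuser.

Jank, W. (2005). Quasi-Monte Carlo sampling to improve the efficiency of Monte Carlo EM. *Computational Statistics and Data Analysis*, 48:685–701.

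Karimi, B., Lavielle, M., and Moulines, E. (2018). On the convergence properties of the mini-batch EM and MCEM algorithms. Preprint, CMAP, École Polytechnique.

Kuhn, E. and Lavielle, M. (2004). Coupling a stochastic approximation version of EM with an MCMC procedure. *ESAIM: Probability and Statistics*, 8:115–131.

Kuhn, E., Matias, C., and Rebafka, T. (2020). Properties of the stochastic approximation EM algorithm with mini-batch sampling. *Statistics and Computing*, 30:1725–1739.

L'Ecuyer, P., Lécot, C., and Tuffin, B. (2008). A randomized quasi-Monte Carlo simulation method for Markov chains. *Operations Research*, 56:958–975.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 44:226–233.

McKay, M. D., Beckman, R. J., and Conover, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, 21:239–245.

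Neal, R. and Hinton, G. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, pages 355–368. Kluwer.

Nielsen, S. F. (2000). The stochastic EM algorithm: estimation and asymptotic results. *Bernoulli*, 6:457–489.

Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature. *SIAM Journal on Numerical Analysis*, 34:1884–1910.

Rubin, D. B. (1987). *Multiple Imputation for Nonresponse in Surveys*. Wiley.

Wei, G. C. G. and Tanner, M. A. (1990). A Monte Carlo implementation of the EM algorithm and the poor man's data augmentation algorithms. *Journal of the American Statistical Association*, 85:699–704.
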